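# On the Implicit Bias of Weighted AdaGrad with Momentum: A Sharp Threshold at $T^{5/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Shen proved that AdaUSM, their weighted AdaGrad with heavy ball or Nesterov momentum, has the non-convex stochastic rate $O(\log T/\sqrt T)$ for all non-decreasing weights whose total $A_T$ grows polynomially. We ask whether all these weights also select the same kind of classifier on separable data. They do not. If $A_T=O(T^{5/2})$, the accumulator converges and the method maximizes a weighted Euclidean margin that can depend on the initial point, as AdaGrad does. For every $\omega(T)\to\infty$, however, there are data-independent weights with $A_T=O(\omega(T)T^{5/2})$ that give the maximum $\ell_\infty$-margin direction, as Adam does, on almost every separable data set. These weights change value only $O(\log\log T)$ times in $T$ steps. One method can therefore have both the stochastic guarantee of AdaGrad and the implicit bias of Adam. The results hold in discrete time, for the exponential loss and a sufficiently small learning rate.

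## 1 Introduction

Let $z_1,\dots,z_n\in\mathbb R^d$ be feature vectors, each multiplied by its binary label. We consider the empirical risk minimization problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^n \exp(-\langle z_i,x\rangle). \tag{1}$$

On separable data the infimum is zero and is approached along many directions. The direction that an algorithm chooses is called its implicit bias. It is described through

$$\mathcal P=\{y:\langle z_i,y\rangle\ge 1\ \text{for all } i\},\qquad R=\min_{y\in\mathcal P}\|y\|_\infty . \tag{2}$$

The largest value of the $\ell_\infty$ margin $\min_i\langle z_i,x\rangle/\|x\|_\infty$ is $1/R$, attained by the minimizers in (2). Gradient descent instead follows the point of $\mathcal P$ with the least Euclidean norm [12]. For adaptive methods, two different behaviors are known.

**Bias of AdaGrad** The accumulator of AdaGrad [1] stays bounded on problem (1) [6]. Qian and Qian [10] showed that the limiting direction minimizes a weighted Euclidean norm over $\mathcal P$. This norm is given by the limit of the accumulator, so the first gradients affect it forever.

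**Bias of Adam** A constant added to the denominator of Adam [8] eventually dominates and produces the Euclidean bias [14]. Fan and Szepesvári [2] quantify this transition. Without that constant, Zhang, Zou and Cao [16] proved that Adam maximizes the $\ell_\infty$ margin. Gronich and Vardi obtained a version for homogeneous networks, in continuous time and assuming that the direction converges [4]. They later showed that the learning rate schedule can replace this bias by that of a frozen preconditioner [5]. These $\ell_\infty$ results use a constant second-moment parameter, a choice for which Adam can fail on stochastic problems [11].

**Weighted accumulation** Zou and Shen [17] connected the two methods by giving the $t$-th squared gradient a weight $a_t$; see also [18]. Constant weights give AdaGrad, and exponential weights give the denominator of Adam. Their convergence theorem gives the same rate for all non-decreasing weights with $\sum_{t\le T}a_t=O(T^\gamma)$, whatever the value of $\gamma$.

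In this paper we ask how large $\gamma$ must be for the bias of Adam to be possible. The weights $a_t=t^\alpha$ suggest that no $\gamma$ suffices, since we will see that they behave like AdaGrad for every $\alpha$. But the conditions of [17] also allow weights that jump, and this changes the answer. Our contributions are as follows.

- For arbitrary non-decreasing weights, we give an explicit series that converges exactly when the accumulator is bounded. In that case the bias is a weighted Euclidean margin.
- For polynomially bounded weights whose series diverges slowly, we prove convergence to the maximum $\ell_\infty$-margin direction. We assume neither smoothness of the weights nor convergence of the direction.
- We deduce that the threshold is $\gamma=5/2$. It is sharp up to an arbitrarily slowly growing factor.

## 2 Notations and Preliminaries

**Notations** Products, quotients and square roots of vectors act on each coordinate, and $x_{t,k}$ is coordinate $k$ of $x_t$. The Euclidean norm is $\|\cdot\|$. For a vector $w\ge0$ and a positive semidefinite matrix $\Sigma$, put $\|y\|_w^2=\sum_k w_ky_k^2$ and $\|y\|_\Sigma^2=\langle y,\Sigma y\rangle$. For positive weights $a_t$, let $A_t=\sum_{i\le t}a_i$ and $\bar a_t=A_t/t$. The symbol $\asymp$ means equality up to positive constant factors. Constants may depend on the data and on all parameters of the run, but not on time.

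**Assumptions** We use two conditions on the data.

(A1) The set $\mathcal P$ is nonempty.

(A2) Every square submatrix of the matrix $Z$ with rows $z_1,\dots,z_n$ is nonsingular.

Condition (A2) holds outside a set of Lebesgue measure zero. Only the $\ell_\infty$ result needs it.

**The AdaUSM iteration** Fix $\eta>0$, $0\le\mu<1$ and $0\le\lambda\le1/(1-\mu)$. Start from any $x_1$, with $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$, where $\epsilon\ge0$. With $g_t=\nabla f(x_t)$, the iteration is

$$\begin{cases} v_t=v_{t-1}+a_tg_t^2,\\ m_t=\mu m_{t-1}-\eta g_t/\sqrt{v_t/\bar a_t},\\ x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).\end{cases} \tag{3}$$

The choices $\lambda=0$ and $\lambda=1$ are AdaHB and AdaNAG. If $\epsilon=0$, we require that no coordinate of $g_1$ vanishes.

In [17] the stabilizing constant is added to the denominator. As in [4, 16], we leave it out of the denominator, and we allow it in $v_0$ instead. The stochastic guarantee of [17] is unaffected when $\epsilon>0$ (Remark 2).

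## 3 Implicit Bias of Weighted AdaGrad with Momentum

The bias is governed by the following quantities, which depend on the weights alone:

$$s_t=\sqrt{\bar a_t},\qquad S_t=\sum_{i\le t}s_i,\qquad \nu_t=\frac{a_t}{S_{t-1}^2},\qquad N_T=\sum_{t=2}^T\nu_t. \tag{4}$$

To see why, suppose that $v_t$ has almost stopped changing. Then (3) resembles gradient descent with step sizes proportional to $s_t$. Its gradient has size about $1/S_{t-1}$, so step $t$ adds about $\nu_t$ to the accumulator.

We consider three conditions, of which the first two come from [17]:

(i) $\{a_t\}$ is non-decreasing;

(ii) $A_T=O(T^\gamma)$ for some $\gamma$;

(iii) $\sup_{T\ge2}\sum_{T\le t\le T^2}\nu_t<\infty$.

Condition (iii) holds whenever $N_\infty<\infty$. Otherwise it limits the speed of divergence.

Our main examples are the *staircase weights*

$$a_t=\prod_{j:\ t_j\le t}t_j^{3/2},\qquad\text{for integers } t_1=4,\quad t_{j+1}\ge t_j^2. \tag{5}$$

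For $t_j=2^{2^j}$ this gives $a_t=t_j^3/8$ on $[t_j,t_{j+1})$. Up to a constant factor, these are the weights $t^3$ with $t$ rounded down to one of $4,16,256,65536,\dots$

### 3.1 Main results

Throughout, $\eta_0>0$ is the constant defined in Lemma 3. It depends only on the data and $\mu$. The proofs are in the supplementary material.

**Theorem 1.** *Assume (A1), (i) and $\eta\le\eta_0$. Then $v_t$ has a finite limit $v_\infty$ if and only if $N_\infty<\infty$. In that case $f(x_t)\asymp1/S_{t-1}$ and*

$$\frac{x_t}{\log(1/f(x_t))}\longrightarrow \operatorname*{arg\,min}_{y\in\mathcal P}\ \sum_k\sqrt{v_{\infty,k}}\;y_k^2 .$$

**Theorem 2.** *Assume (A1), (A2), (i)–(iii) and $\eta\le\eta_0$. If $N_\infty=\infty$, then $f(x_t)\to0$ and, from every initial point,*

$$\frac{x_t}{\log(1/f(x_t))}\longrightarrow y^*,$$

*where $y^*$ is the unique minimizer in (2). In particular, the $\ell_\infty$ margin of $x_t$ tends to its maximum $1/R$.*

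Together the two theorems locate the threshold.

**Corollary 1.**

*(a) All non-decreasing weights with $A_T=O(T^{5/2})$ have $N_\infty<\infty$.*

*(b) Let the weights be non-decreasing with $N_\infty<\infty$, and let $\eta\le\eta_0$. On the data $z_1=(1,1)$, $z_2=(2,1)$, which satisfy (A1) and (A2), the limiting direction depends on $x_1$. It maximizes the $\ell_\infty$ margin for no $x_1$.*

*(c) All staircase weights (5) satisfy (i)–(iii) and $N_\infty=\infty$, so Theorem 2 applies to them. For any $\omega(T)\to\infty$, the times $t_j$ can be chosen so that $A_T=O(\omega(T)T^{5/2})$.*

**Remark 1.** Above the threshold, growth alone does not determine the bias. By estimate (15) below, $a_t=t^\alpha$ has $N_\infty<\infty$ for every $\alpha\ge0$. Thus $t^3$ falls under Theorem 1 while its rounded version falls under Theorem 2. The same estimate gives $N_\infty<\infty$ if the exponent $3/2$ in (5) is replaced by any smaller nonnegative number.

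**Remark 2.** Let $\epsilon>0$ and assume (i) and (ii). Run (3) on any lower bounded objective with Lipschitz gradient, using unbiased stochastic gradients with bounded conditional second moment. Then

$$\Big(\mathbb E\min_{t\le T}\|\nabla f(x_t)\|^{4/3}\Big)^{3/2}=O(\log T/\sqrt T).$$

This is the guarantee of [17], and Section E checks it for our placement of $\epsilon$. It applies in particular to the staircase weights.

## 4 Relationship with AdaGrad and Adam/RMSProp

### 4.1 AdaGrad

For $a_t=1$ and $\mu=0$, Theorem 1 gives the limit found in [10]. What is new in it is the exact criterion for arbitrary monotone weights, with momentum.

Under (5) the weights are constant between jumps, and the method works on a weighted Euclidean margin problem. A jump at time $t$ multiplies the total accumulator by a constant factor within about $\sqrt t$ steps. Coordinates that move faster receive a larger relative increase, which slows them down afterwards.

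This resembles Lawson's algorithm [9], which solves a Chebyshev approximation problem by repeatedly reweighting a least squares problem. Here the reweighting comes from the accumulator itself, and no subproblem is solved exactly.

### 4.2 Adam and RMSProp

The average $\hat v_t=v_t/A_t$ satisfies $\hat v_t=\beta_t\hat v_{t-1}+(1-\beta_t)g_t^2$ with $\beta_t=A_{t-1}/A_t$. So (3) is RMSProp with momentum, base step $\eta/\sqrt t$ and a varying second-moment parameter.

The proofs in [4, 16] show that Adam approximates sign descent. That explanation is unavailable for Theorem 2. Sign descent with this base step travels a distance of order $\sqrt T$, whereas our path has length $O(\log T)$ by (14). The ratios $|g_{t,k}|/\sqrt{\hat v_{t,k}}$ therefore tend to zero on average.

Our proof follows a dual objective that decreases, up to summable errors, under both the parameter update and the accumulator update. For a fixed Euclidean geometry, this dual viewpoint is due to Ji and Telgarsky [7].

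## 5 Conclusion

Weights that share the convergence rate of [17] can select different classifiers. Total weight $O(T^{5/2})$ forces a bias of AdaGrad type, and any larger growth allowance admits weights with the bias of Adam.

The results concern full gradients and the exponential loss. They give no rate for the margin, which may converge slowly because the jumps are rare. When (iii) fails, Theorem 1 shows that the accumulator is unbounded, but we have not determined the direction.

---

# Supplementary Material

Section A collects estimates on the weights and the iterates. Sections B, C and D prove Theorem 1, Theorem 2 and Corollary 1. Section E verifies Remark 2.

## A Preliminary lemmas

Condition (i) is assumed throughout. It implies that $s_t^2\le a_t$ and that $s_t$ and $S_t/t$ are non-decreasing. Put $\pi_t=s_t/S_{t-1}$.

Call a sequence $b_t$ *negligible* if $\sum_t|b_t|(\log t)^K<\infty$ for every $K\ge0$. We write $\doteq$ for equality up to a negligible sequence.

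**Lemma 1.** *For every $E\subset\{1,\dots,T\}$,*

$$\Big(\sum_{t\in E}a_t\Big)^{3/2}\le\frac32\,a_T\sqrt T\sum_{t\in E}s_t .$$

*Proof.* Add the indices of $E$ in increasing order. After $t$ is added, the partial sum is at most $A_t$. Its $3/2$ power has therefore increased by at most $\frac32a_t\sqrt{A_t}=\frac32a_t\sqrt t\,s_t$. ∎

**Lemma 2.** *Assume (i)–(iii).*

*(a) We have $N_T=O(\log\log T)$, $\pi_t+\nu_t=O(t^{-1/3})$ and $\sum_{t\le T}\pi_t\asymp\log T$. The sequence $\pi_t^2+\nu_t^2$ is negligible.*

*(b) If $N_\infty=\infty$ and $\sum_{t\in\mathcal B}\pi_t<\infty$, then $\sum_{t\in\mathcal B,\,t\le T}\nu_t=o(N_T)$.*

*Proof.* (a) Cover $[2,T]$ by $O(\log\log T)$ intervals of the form in (iii). This bounds $N_T$. Next,

$$t\pi_t^2=A_t/S_{t-1}^2\le1+N_t,$$

so $\pi_t\le t^{-1/2+o(1)}$. Since $S_t/S_{t-1}=1+\pi_t$ and $Ts_1\le S_T\le Ts_T$, condition (ii) gives $\sum_{t\le T}\pi_t\asymp\log T$.

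For large $t$ and $t\le i\le t+t^{1/3}$, the bound on $\pi$ gives $S_{i-1}\le2S_{t-1}$. Hence $\nu_i\ge\nu_t/4$, and (iii) yields $\nu_t=O(t^{-1/3})$. The sum of $\pi_t^2+\nu_t^2$ over $(T,2T]$ is therefore $O(T^{-1/3}\log T)$, which proves negligibility.

(b) For large $l$, let $T_l=\min\{t:S_t\ge2^l\}$, $I_l=(T_l,T_{l+1}]$ and $\zeta_l=4^{-l}A_{T_l}$. On $I_l$ we have $2^l\le S_{t-1}<2^{l+1}$. Since $\pi_t\to0$, also $\sum_{I_l}s_t\sim2^l$. By monotonicity of the weights,

$$A_{T_{l+2}}^{3/2}\ge\sum_{t\in I_{l+1}}a_t\sqrt{A_t}\ge a_{T_{l+1}}\sqrt{T_{l+1}}\sum_{t\in I_{l+1}}s_t .$$

Combine this with Lemma 1 for $E=\mathcal B\cap I_l$ and $T=T_{l+1}$. We obtain

$$\sum_{t\in\mathcal B\cap I_l}\nu_t\le C\zeta_{l+2}\Big(\sum_{t\in\mathcal B\cap I_l}\pi_t\Big)^{2/3}=o(\zeta_{l+2}).$$

Because $t\le T_l$ implies $S_{t-1}<2^l$, exchanging the order of summation gives $\sum_{l\le L}\zeta_l\le C(1+N_{T_L})$. If $T\in I_L$, then $S_{4T}\ge4S_T\ge2^{L+2}$. So $T_{L+2}\le4T$, and (iii) gives $N_{T_{L+2}}\le N_T+C$. Summing the last display over $l\le L$ proves (b). ∎

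We turn to the iterates and assume (A1). Let $F=-\log f$. Its derivatives of orders one to three are bounded, and $F(x)\le\min_i\langle z_i,x\rangle$. With $p_{t,i}=e^{-\langle z_i,x_t\rangle}/f(x_t)$, define

$$\xi_t=\nabla F(x_t)=\sum_ip_{t,i}z_i,\qquad \Sigma_t=-\nabla^2F(x_t).$$

Thus $\|y\|_{\Sigma_t}^2$ is the variance of $\langle z_i,y\rangle$ under the probability vector $p_t$. Put $\hat\eta=\eta/(1-\mu)$ and

$$h_t=\sqrt{v_t},\qquad H_t=\|h_t\|_1,\qquad V_t=\|v_t\|_1,\qquad w_t=h_t/H_t,$$

$$y_t=\xi_t/w_t,\qquad Q_t=\|y_t\|_{w_t}^2,\qquad r_t=\hat\eta s_tf(x_t)/H_t .$$

Then $w_t$ is a probability vector and $H_t^2\asymp V_t$. The step before momentum is applied, rescaled by $1/(1-\mu)$, is

$$\delta_t:=-\hat\eta s_tg_t/h_t=r_ty_t.$$

For every $Y\in\mathcal P$, the Cauchy–Schwarz inequality gives

$$1\le\langle\xi_t,Y\rangle\le\sqrt{Q_t}\,\|Y\|_{w_t}. \tag{6}$$

Taking a minimizer in (2) shows that $\|\xi_t\|_1\ge1/R$ and $Q_t\ge R^{-2}$.

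We remove the momentum by the usual shifted sequence (see [3]). Let

$$u_t=x_t+\mu\Big(\frac1{1-\mu}-\lambda\Big)m_{t-1},\qquad \phi_t=f(u_t),\qquad e_t=\|\delta_t\|^2+\|m_{t-1}\|^2 .$$

**Lemma 3.** *We have $u_{t+1}=u_t+\delta_t$. For a constant $C_0>0$ depending only on the data and $\mu$,*

$$|F(u_{t+1})-F(u_t)-r_tQ_t|\le C_0e_t. \tag{7}$$

*Let $\eta\le\eta_0:=(1-\mu)\min\{1,(8C_0d)^{-1/2}\}$. Then $\delta_t$ and $u_t-x_t$ are bounded, $f(x_t)\asymp\phi_t$, and*

$$V_t-V_{t-1}\asymp a_t\phi_t^2,\qquad C_0\sum_{t\le T}e_t\le\tfrac14\log V_T+O(1). \tag{8}$$

*Proof.* The momentum recursion reads $m_t=\mu m_{t-1}+(1-\mu)\delta_t$. Substitution gives

$$u_{t+1}-u_t=(m_t-\mu m_{t-1})/(1-\mu)=\delta_t.$$

Taylor's formula gives (7), because $\langle\xi_t,\delta_t\rangle=r_tQ_t$ and $\|u_t-x_t\|\le\|m_{t-1}\|/(1-\mu)$.

Put $\theta_{t,k}=a_tg_{t,k}^2/v_{t,k}=1-v_{t-1,k}/v_{t,k}$. Then $\delta_{t,k}^2\le\hat\eta^2\theta_{t,k}\le1$. So $\delta_t$, $m_t$ and $u_t-x_t$ are bounded, and $f(x_t)\asymp\phi_t$ because $F$ is Lipschitz. Since $\|g_t\|=f(x_t)\|\xi_t\|\asymp\phi_t$, the first part of (8) follows.

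Convexity gives $\|m_t\|^2\le\mu\|m_{t-1}\|^2+(1-\mu)\|\delta_t\|^2$. Also $\theta_{t,k}\le\log(v_{t,k}/v_{t-1,k})$ for $t\ge2$. Hence

$$\sum_{t\le T}e_t\le2\sum_{t\le T}\|\delta_t\|^2\le2\hat\eta^2\sum_k\Big(1+\log\frac{v_{T,k}}{v_{1,k}}\Big).$$

The choice of $\eta_0$ now gives the second part of (8). ∎

Through Section D we assume $\eta\le\eta_0$. Once $F(u_t)>0$, the point

$$X_t=u_t/F(u_t)$$

belongs to $\mathcal P$. By Lemma 3, if $F(u_t)\to\infty$ and $X_t$ converges, then $x_t/F(x_t)$ has the same limit.

**Lemma 4.** *(a) For $t\ge2$, both $V_t$ and $S_{t-1}\phi_t$ are at most $e^{C(1+N_t)}$.*

*(b) If $\sum_te_t<\infty$, then $1/\phi_{T+1}\ge c\sum_{t\le T}s_t/\sqrt{V_t}$ for some $c>0$. If also $Q_t$ is bounded, the reverse inequality holds with another constant.*

*Proof.* We have $r_t\asymp s_t\phi_t/\sqrt{V_t}$ and $Q_t\ge R^{-2}$. By (7) and $e^x\ge1+x$, there is $c_1>0$ such that

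$$\frac1{\phi_{t+1}}\ge e^{-C_0e_t}\Big(\frac1{\phi_t}+\frac{c_1s_t}{\sqrt{V_t}}\Big). \tag{9}$$

Iterating proves the first claim of (b). The quantity $r_tQ_t=\langle\xi_t,\delta_t\rangle$ is always bounded. If $Q_t$ is bounded as well, then $e^{r_tQ_t}\le1+Cr_t$, and (7) gives

$$\frac1{\phi_{t+1}}\le e^{C_0e_t}\Big(\frac1{\phi_t}+\frac{Cs_t}{\sqrt{V_t}}\Big).$$

This proves the second claim.

For (a), let $\Phi_t=\max\{\sqrt{V_{t-1}},\,c_1S_{t-1}\phi_t\}$. By (8),

$$\sqrt{V_t}\le\Phi_t':=\Phi_t\sqrt{1+C\nu_t}.$$

The bracket in (9) is therefore at least $c_1(S_{t-1}+s_t)/\Phi_t'$. It follows that $\Phi_{t+1}\le e^{C_0e_t}\Phi_t'$. Take logarithms, sum, and use (8) with $V_T\le\Phi_{T+1}^2$:

$$\log\Phi_{T+1}\le C(1+N_T)+\tfrac12\log\Phi_{T+1}.$$

Rearranging proves (a). ∎

The next lemma is the only place where (A2) enters. It controls the coordinates for which $w_{t,k}$ becomes small. Call a sequence $Y_t$, defined for large $t$, *matched* if it is bounded, lies in $\mathcal P$, and satisfies

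$$\limsup_{t\to\infty} Q_t\|Y_t\|_{w_t}^2\le1.$$

In other words, (6) is asymptotically an equality along $Y_t$.

**Lemma 5.** *Assume (A2) and $B:=\sup_tQ_t<\infty$.*

*(a) There is $C$ such that $\|y\|\le C(\|y\|_{w_t}+\|y\|_{\Sigma_t})$ for all $t$ and $y$.*

*(b) If $Y_t$ is matched, then $\|y_t/Q_t-Y_t\|_{w_t}\to0$ and $\|Y_t\|_{\Sigma_t}\to0$.*

*Proof.* (a) All pairs $(p_t,w_t)$ lie in the compact set of pairs of probability vectors $(p,w)$ satisfying $(Z^\top p)_k^2\le Bw_k$ for every $k$. It suffices to show that the quadratic form $\|y\|_w^2+\operatorname{Var}_p\langle z_i,y\rangle$ is positive definite at each such pair.

Suppose it vanishes at some $y\ne0$. Let $K=\{k:w_k=0\}$ and $I=\{i:p_i>0\}$. Then $y$ is supported on $K$, and $Z^\top p$ vanishes on $K$. So $\langle z_i,y\rangle$ has mean zero and variance zero under $p$, and therefore vanishes for all $i\in I$. The submatrix $Z_{I,K}$ then has a nonzero left null vector $p_I$ and a nonzero right null vector $y_K$. This is impossible, since (A2) gives it rank $\min\{|I|,|K|\}$.

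(b) By (6), both $\langle\xi_t,Y_t\rangle$ and $Q_t\|Y_t\|_{w_t}^2$ tend to $1$. Hence

$$Q_t\|y_t/Q_t-Y_t\|_{w_t}^2=1-2\langle\xi_t,Y_t\rangle+Q_t\|Y_t\|_{w_t}^2\to0.$$

The numbers $\langle z_i,Y_t\rangle-1$ are nonnegative and bounded, so

$$\|Y_t\|_{\Sigma_t}^2\le\sum_ip_{t,i}(\langle z_i,Y_t\rangle-1)^2\le C(\langle\xi_t,Y_t\rangle-1)\to0 .\qquad∎$$

## B Proof of Theorem 1

If $N_\infty<\infty$, then $V_t$ is bounded by Lemma 4(a).

Conversely, suppose that $V_t$ is bounded. Then $v_t$ converges by monotonicity, and $\sum_te_t<\infty$ by (8). The vectors $w_t$ converge to a strictly positive vector $w$, so $Q_t$ is bounded. Lemma 4(b) gives $\phi_t\asymp1/S_{t-1}$. By (8), $V_t-V_{t-1}\asymp\nu_t$, and hence $N_\infty<\infty$.

To identify the direction we use the path length argument for steepest descent [13, 6]. Let $Y$ be the unique minimizer of $\|\cdot\|_w$ over $\mathcal P$. By (6) and $w_t\to w>0$,

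$$\|\delta_t\|_w=(1+o(1))\,r_t\sqrt{Q_t}\le(\|Y\|_w+o(1))\,r_tQ_t .$$

By (7), $\sum_{t<T}r_tQ_t=F(u_T)+O(1)$, and this tends to infinity. Summing the display gives $\limsup_T\|X_T\|_w\le\|Y\|_w$. Since $X_T\in\mathcal P$, uniqueness of the minimizer forces $X_T\to Y$. ∎

## C Proof of Theorem 2

The hypotheses of Theorem 2 are in force in this section. The theorem reduces to showing that the dual objective $Q_t$ reaches its smallest possible value.

**Proposition.** *We have $F(u_t)\to\infty$, the sequence $X_t$ is matched, and $Q_t\to R^{-2}$.*

*Proof of the Theorem assuming the Proposition.* Let $y^*$ be any minimizer in (2). Since $\|y^*\|_{w_t}\le R$, the constant sequence $y^*$ is matched. Apply Lemma 5(b) to it and to $X_t$. This gives

$$\|X_t-y^*\|_{w_t}\to0,\qquad \|X_t-y^*\|_{\Sigma_t}\to0.$$

By Lemma 5(a), $X_t\to y^*$. As $y^*$ was an arbitrary minimizer, it is unique. ∎

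The Proposition rests on two lemmas. Put $\kappa_t=a_tf(x_t)^2/(2H_t^2)$.

**Lemma 6.** *The following statements hold.*

*(a) $\log(w_{t,k}/w_{t-1,k})\doteq\kappa_t(y_{t,k}^2-Q_t)$ for every $k$.*

*(b) $Q_t$ has a finite limit $Q$, and $\sum_tr_t\|y_t\|_{\Sigma_t}^2<\infty$.*

*(c) For each fixed $\rho\in(0,1)$, we have $\max_{T^\rho\le t\le T}\|w_t-w_T\|_1\to0$.*

*(d) $r_t\asymp\pi_t$ and $\kappa_t\asymp\nu_t$, and $\sum_te_t<\infty$.*

**Lemma 7.** *We have $F(u_t)\asymp\log t$ for large $t$, and $X_t$ is matched.*

We first derive the Proposition from these lemmas and then prove them. The logarithmic potential used here is the standard one for multiplicative weights.

*Proof of the Proposition.* By Lemma 7 and $Q\ge R^{-2}$, it remains to exclude $Q>R^{-2}$.

The minimax theorem gives a point $\xi^*$ in the convex hull of the $z_i$ with

$$\|\xi^*\|_1=\max_{\|x\|_\infty\le1}\min_i\langle z_i,x\rangle=1/R.$$

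Define a probability vector by $w_k^*=R|\xi_k^*|$. Every $Y\in\mathcal P$ satisfies

$$\|Y\|_{w^*}\ge\sum_kw_k^*|Y_k|\ge R\langle\xi^*,Y\rangle\ge R .$$

Lemmas 5 and 7 give $\|y_t-Q_tX_t\|\le C\|y_t\|_{\Sigma_t}+o(1)$. Since $X_t\in\mathcal P$, it follows that

$$\|y_t\|_{w^*}\ge QR-C\|y_t\|_{\Sigma_t}-o(1).$$

Suppose that $Q>R^{-2}$, that is, $QR>\sqrt Q$. Then there are $b,c>0$ such that $\|y_t\|_{w^*}^2\ge Q_t+c$ for all large $t$ outside

$$\mathcal B=\{t:\|y_t\|_{\Sigma_t}>b\}.$$

By Lemma 6(b) and (d), $\sum_{t\in\mathcal B}\pi_t<\infty$. Lemma 2(b) and Lemma 6(d) then give

$$\sum_{t\in\mathcal B,\,t\le T}\kappa_t=o(N_T),\qquad \sum_{t=2}^T\kappa_t\asymp N_T.$$

On $\mathcal B$ we use $\|y_t\|_{w^*}^2-Q_t\ge-\sup_iQ_i$. Lemma 6(a) now yields, for some $c'>0$,

$$\sum_kw_k^*\log w_{T,k}=\sum_{t=2}^T\kappa_t\big(\|y_t\|_{w^*}^2-Q_t\big)+O(1)\ge c'N_T-o(N_T).$$

The right side tends to infinity, while the left side is at most zero. This contradiction proves $Q=R^{-2}$. ∎

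*Proof of Lemma 6.* We begin with size estimates. By Lemmas 2(a) and 4(a), $V_t$ and $S_{t-1}\phi_t$ are bounded by a power of $\log t$ for large $t$. Since $h_{t,k}\ge h_{1,k}>0$, the same is true of $1/w_{t,k}$, $\|y_t\|$ and $Q_t$. Multiplying by any of these quantities therefore preserves negligibility.

Moreover, $\|\delta_t\|\le Cs_t\phi_t=C\pi_tS_{t-1}\phi_t$, so $\|\delta_t\|^2$ is negligible. The bound

$$\|m_t\|^2\le(1-\mu)\sum_{i\le t}\mu^{t-i}\|\delta_i\|^2$$

shows that $e_t$ is negligible too. Lemma 4(b) now gives $\phi_t\le C\sqrt{V_{t-1}}/S_{t-1}$. Consequently

$$r_t\le C\pi_t,\qquad\kappa_t\le C\nu_t,\qquad V_t/V_{t-1}\le1+C\nu_t. \tag{10}$$

In particular, $\kappa_t=O(t^{-1/3})$ and $\kappa_t^2$ is negligible.

(a) The accumulator update gives

$$\frac{h_{t-1,k}}{h_{t,k}}=\big(1-2\kappa_ty_{t,k}^2\big)^{1/2}\doteq1-\kappa_ty_{t,k}^2.$$

Averaging with the weights $w_{t,k}$ gives $H_{t-1}/H_t\doteq1-\kappa_tQ_t$. Dividing these relations,

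$$\frac{w_{t,k}}{w_{t-1,k}}\doteq1+\kappa_t(y_{t,k}^2-Q_t). \tag{11}$$

The square of the last term is negligible, so taking logarithms proves (a).

(b) Put $\tilde\xi_t=\nabla F(u_t)$ and

$$J_t=\sum_k\frac{\tilde\xi_{t,k}^2}{w_{t-1,k}},\qquad \tilde Q_t=\sum_k\frac{\tilde\xi_{t,k}^2}{w_{t,k}},\qquad D_t=\sum_kw_{t,k}(y_{t,k}^2-Q_t)^2 .$$

Taylor's formula gives

$$\tilde\xi_t=\xi_t+O(\sqrt{e_t}),\qquad \tilde\xi_{t+1}-\tilde\xi_t=-\Sigma_t\delta_t+O(e_t).$$

For the accumulator update, use (11) and $\kappa_t\sqrt{e_t}\le\kappa_t^2+e_t$:

$$J_t-\tilde Q_t\doteq\kappa_t\sum_kw_{t,k}y_{t,k}^2(y_{t,k}^2-Q_t)=\kappa_tD_t .$$

For the parameter update, expand the squares:

$$J_{t+1}-\tilde Q_t\doteq-2\langle y_t,\Sigma_t\delta_t\rangle=-2r_t\|y_t\|_{\Sigma_t}^2 .$$

Subtracting gives

$$J_{t+1}-J_t\doteq-2r_t\|y_t\|_{\Sigma_t}^2-\kappa_tD_t. \tag{12}$$

Since $J_t\ge0$, the sequence $J_t$ converges and both terms on the right of (12) are summable. Finally, $\sqrt{e_t}$ and $\kappa_t$ decay faster than every negative power of $\log t$, so $J_t-Q_t\to0$. This proves (b).

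(c) By (11), $w_{t,k}-w_{t-1,k}\doteq\kappa_tw_{t,k}(y_{t,k}^2-Q_t)$. So $\|w_t-w_{t-1}\|_1$ is at most $\kappa_t\sqrt{D_t}$ plus a negligible term. By (iii) and (10), $\sum_{T^\rho\le t\le T}\kappa_t\le C_\rho$. Hence

$$\sum_{T^\rho\le t\le T}\kappa_t\sqrt{D_t}\le\Big(C_\rho\sum_{t\ge T^\rho}\kappa_tD_t\Big)^{1/2}\to0 .$$

(d) Since $Q_t$ is bounded, Lemma 4(b) gives $1/\phi_{T+1}\asymp\sum_{t\le T}s_t/\sqrt{V_t}$. This sum is at least $S_T/\sqrt{V_T}$. For $\sqrt T\le t\le T$, we have $V_t\asymp V_T$ by (iii) and (10). The terms with $t<\sqrt T$ contribute at most $CS_T/\sqrt T$, which is $o(S_T/\sqrt{V_T})$. Thus

$$\phi_{T+1}\asymp\sqrt{V_T}/S_T. \tag{13}$$

As $V_t\asymp V_{t-1}$, this gives $r_t\asymp\pi_t$ and $\kappa_t\asymp\nu_t$. ∎

*Proof of Lemma 7.* Let $\tau_T=\sum_{t<T}r_t$. By Lemmas 2(a) and 6(d), $\tau_T\asymp\log T$. By (7), $F(u_T)\sim Q\tau_T$.

Lemma 5(a) gives $\|y_t\|\le C(1+\|y_t\|_{\Sigma_t}^2)$. With Lemma 6(b), this yields

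$$\sum_{t<T}\|\delta_t\|=\sum_{t<T}r_t\|y_t\|\le C\log T. \tag{14}$$

So $X_T$ is bounded.

Fix $\rho\in(0,1)$. For $T^\rho\le t<T$ we have

$$\|y_t\|_{w_T}\le\sqrt{Q_t}+\|w_t-w_T\|_1^{1/2}\|y_t\|.$$

Split $u_T=u_1+\sum_{t<T}r_ty_t$ at $T^\rho$, and apply (14) and Lemma 6(c):

$$\|u_T\|_{w_T}\le C\rho\log T+\sqrt Q\,\tau_T+o(\log T).$$

Here $C$ does not depend on $\rho$. Divide by $F(u_T)$, let $T\to\infty$, and then let $\rho\to0$. We obtain $\limsup_T\|X_T\|_{w_T}\le Q^{-1/2}$, so $X_T$ is matched. ∎

## D Proof of Corollary 1

We first estimate the series on a dyadic block. Let $T\ge4$ be a power of two and put $M_T=a_{2T}/a_{T/2}$. We claim that

$$\sum_{T<t\le2T}\nu_t\le C\Big(\frac{M_T^{2/3}}T+\frac{M_T}{T^2}\Big). \tag{15}$$

For $T<t\le2T$, Lemma 1 gives $A_{t-1}^3\le5Ta_{2T}^2S_{t-1}^2$. Therefore $\nu_t\le(A_t-A_{t-1})\psi(A_{t-1})$, where

$$\psi(A)=\min\{S_T^{-2},\,5Ta_{2T}^2A^{-3}\}.$$

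The function $\psi$ is non-increasing, and the increments $A_t-A_{t-1}$ are at most $a_{2T}$. Comparing the sum with an integral,

$$\sum_{T<t\le2T}\nu_t\le\int_0^\infty\psi(A)\,dA+\frac{a_{2T}}{S_T^2}=\frac32(5Ta_{2T}^2)^{1/3}S_T^{-4/3}+\frac{a_{2T}}{S_T^2}.$$

For $3T/4<i\le T$ we have $\bar a_i\ge a_{T/2}/3$. So $S_T\ge\frac T4\sqrt{a_{T/2}/3}$, and (15) follows.

**Part (a).** Since $ta_t\le A_{2t}$, we have $a_t=O(t^{3/2})$. The second term of (15) is then $O(T^{-1/2})$, which is summable over powers of two.

On blocks with $M_T\le2$, the first term is $O(1/T)$. On the remaining blocks it is $O(a_{T/2}^{-2/3})$. List those blocks as $T^{(1)}<T^{(2)}<\cdots$. Since $T^{(l+2)}/2\ge2T^{(l)}$, the value $a_{T/2}$ more than doubles every two entries of the list. These terms are therefore summable too, and $N_\infty<\infty$.

**Part (b).** For these data $R=1/2$, attained only at $(1/2,1/2)$, and $\xi_t=(1+p_{t,2},\,1)$. All $\delta_t$ and $m_t$ are coordinate-wise nonnegative. So is

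$$x_{t+1}-x_t=(1+\lambda\mu-\lambda)m_t+\lambda(1-\mu)\delta_t .$$

Hence $0<p_{t,2}\le e^{-x_{t,1}}\le e^{-x_{1,1}}$. By Theorem 1, $v_\infty$ is finite, so $w=\lim_tw_t$ satisfies

$$1<w_1/w_2\le1+e^{-x_{1,1}}.$$

The minimizer of $\|\cdot\|_w$ over $\mathcal P$ is $(w_2,w_1)$. Its $\ell_\infty$ margin is $1/w_1<2$. It tends to $(1/2,1/2)$ as $x_{1,1}\to\infty$, so it is not constant in $x_1$.

**Part (c).** Condition (i) is clear. Since $\prod_{i\le j}t_i\le t_j^2$, we have $a_t\le t^3$, which gives (ii).

For large $T$, the interval $(T/2,2T]$ contains at most one jump time. By (15), the corresponding block contributes $O(1)$ if it contains one and $O(1/T)$ otherwise. Each jump affects at most two dyadic blocks, and $[T/4,2T^2]$ contains at most two jump times for large $T$. This proves (iii).

To prove divergence, let $a=a_{t_j-1}$. For $t_j\le t\le t_j+\sqrt{t_j}$,

$$A_t\le3at_j^2,\qquad s_t\le\sqrt{3at_j},\qquad S_{t-1}\le t_j\sqrt a+\sqrt{t_j}\sqrt{3at_j}\le3t_j\sqrt a .$$

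Since $a_t=at_j^{3/2}$, we get $\nu_t\ge1/(9\sqrt{t_j})$ for at least $\sqrt{t_j}$ indices. Every jump therefore contributes at least $1/9$, and $N_\infty=\infty$.

Finally, for $j\ge2$ choose $t_j\ge t_{j-1}^2$ so large that $\omega(T)\ge\prod_{i<j}t_i^{3/2}$ for all $T\ge t_j$. Then $A_T\le Ta_T\le\omega(T)T^{5/2}$ for all $T\ge t_2$. ∎

## E Verification of Remark 2

This is the argument of [15, 17], written for iteration (3). In this section $f$ is the general objective of Remark 2, $\mathbb E_t$ is the expectation given the past, and $\mathbb E_t\|g_t\|^2\le\sigma^2$. The identity $u_{t+1}=u_t+\delta_t$ and the bounds by $\theta_{t,k}$ in the proof of Lemma 3 are algebraic, so they remain valid. Jensen's inequality, $\epsilon>0$ and (ii) give

$$\mathbb E\sum_{t\le T}\Big(e_t+\sum_k\theta_{t,k}\Big)=O(\log T).$$

Fix a coordinate and suppress its index. Write $G=\mathbb E_tg_t$, $\sigma_t^2=\mathbb E_tg_t^2$ and $\tilde v_t=v_{t-1}+a_t\sigma_t^2$. Then

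$$\big|v_t^{-1/2}-\tilde v_t^{-1/2}\big|\le\frac{\sqrt{a_t}\,\big||g_t|-\sigma_t\big|}{\sqrt{v_t\tilde v_t}}.$$

By the Cauchy–Schwarz and Young inequalities,

$$\mathbb E_t\frac{Gg_t}{\sqrt{v_t}}\ge\frac{G^2-|G|\sigma_t\sqrt{2\mathbb E_t\theta_t}}{\sqrt{\tilde v_t}}\ge\frac{G^2}{2\sqrt{\tilde v_t}}-\frac{\sigma}{\sqrt{a_t}}\mathbb E_t\theta_t .$$

Smoothness gives $f(u_{t+1})\le f(u_t)+\langle\nabla f(x_t),\delta_t\rangle+Ce_t$. Summing, and using $s_t\le\sqrt{a_t}$ and the lower bound on $f$, we obtain

$$\sum_{t\le T}\mathbb E\,\frac{s_t\|\nabla f(x_t)\|^2}{\sqrt{\|\tilde v_t\|_1}}=O(\log T).$$

Since $\mathbb E\|\tilde v_t\|_1/s_t^2\le d\epsilon/a_1+\sigma^2T$, Hölder's inequality yields

$$\sum_{t\le T}\big(\mathbb E\|\nabla f(x_t)\|^{4/3}\big)^{3/2}=O(\sqrt T\log T).$$

Dividing by $T$ gives the stated bound. ∎
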